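# On the Optimality of Newton's Method for Fixed End-Point Problems in Many Dependent Variables

Claude

*Autonomous unpublished manuscript*

For a fixed end-point problem in $n$ dependent variables, $k$ Newton steps solve $k$ linear differential systems of dimension $2n$ and give order $2^k$. We consider all processes that solve $k$ linear systems in succession, with free use of smooth pointwise operations and of finitely many constants that depend regularly on the problem. For systems of dimension $2n$, the order cannot exceed $2^k$ if $n\ge 8+3\sqrt k$, or if $k=1$ and $n$ is arbitrary. For fixed $k$ and large $n$, the bound persists up to dimension about $3n^2/16$. It fails at dimension $2n^2+5n$.

## 1. Introduction

Consider the problem of finding an extremal of

$$I(y)=\int_0^1 f(x,y,y')\,dx,\qquad y=(y_1,\ldots,y_n),\tag{1}$$

with prescribed end points. Stein [1] proved that Newton's method converges quadratically near an extremal whose end points are not conjugate. Each step solves one linear boundary value problem, which has dimension $2n$ as a first order system. Thus $k$ linear problems reduce an error of size $\epsilon$ to one of size $\epsilon^{2^k}$.

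Two of Stein's remarks leave room for improvement. Equivalent forms of the Euler equations lead to different Newton iterations, and Newton steps can be combined with gradient steps. One can also use higher derivatives of $f$, keep all earlier estimates, or adjust step lengths. We ask whether any such device obtains a higher order from the same number of linear problems.

To cover these devices together, we charge only for linear differential systems. A *process* solves $k$ of them in succession. Their coefficients, and the final estimate, are arbitrary smooth functions of the data and the earlier solutions at the same $x$, and of finitely many constants. The constants may depend on the whole problem, even on its exact solution, subject to a regularity condition. Definitions are given in section 2.

The main result, in section 7, is that a process whose systems have dimension at most $N$ has order at most $2^k$ whenever

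$$(2n+k+1)N\le \tfrac38\,n^2(n+3).\tag{2}$$

For $N=2n$ this holds once $n\ge 8+3\sqrt k$, and Newton's method is then optimal. The obstruction already occurs for $f=\frac12|y'|^2+V(x,y)$ with $V$ cubic in $y$. We also show, for every $n$, that a single system of dimension $2n$ cannot give order three. Sections 3 to 6 prepare the proofs.

Section 8 treats fixed $n$ and unlimited $k$. For systems of bounded dimension the order grows at most exponentially in $k$. For dimension $2n$ the asymptotic order per linear problem is at most $2+O(n^{-2}\log n)$. Section 9 shows that a restriction like (2) is necessary: dimension $2n^2+5n$ permits order $3^k$, and dimension $6n^2+7n$ permits order $4^k$. We do not determine the exact highest order for $N=2n$ when $k\ge2$ and (2) fails.

Earlier optimality theorems measure other costs. Kung and Traub [2] and Woźniakowski [3] limit the evaluations of the function and its derivatives, as do Arjevani, Shamir, and Shiff [4] in convex minimization. Kung [5] limits the multiplications and divisions. Here both evaluations and arithmetic are free, so those bounds do not apply. The number of successive linear problems is the natural cost in the linearization methods discussed in [6] and in the parallel Newton methods described in [7]. Nishioka's theorem [8] implies that no finite succession of linear equations and algebraic operations solves $y''=6y^2+x$ exactly, but it does not bound the order of approximation. I know of no earlier bound on the order in the present setting.

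Two ideas are borrowed. Testing a system by switched inputs and Lie brackets, and associating Lie algebras with cascades, are standard in control theory; see Krener [9] and Fliess [10]. The brackets used below are modeled on the complete binary trees that Newton's iterates omit in the analysis of Esparza, Kiefer, and Luttenberger [11]. The main new step is lemma 5, which shows that a general linear system of moderate dimension must omit them too.

## 2. Processes Composed of Linear Problems

A bound on the order becomes stronger when the class of problems is made smaller, so we use a small class. Let $h_1,\ldots,h_M$ be the monomials in $y$ of degrees one, two, and three, with those of degree one multiplied by a parameter $\epsilon$. Fix an integer $\nu\ge0$. For $u\in C^\nu([0,1],\mathbb R^M)$ put

$$f=\tfrac12|y'|^2+V(x,y),\qquad V(x,y)=\sum_{\mu=1}^M u_\mu(x)h_\mu(y).$$

The problem to be solved is

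$$y''=V_y(x,y),\qquad y(0)=y(1)=0.\tag{3}$$

The initial estimate is $y\equiv0$, whose residual is $O(\epsilon)$.

Let $\mathcal U$ be any nonempty open set of functions $u$ for which $\eta''=V_{yy}(x,0)\eta$ has no nonzero solution vanishing at both ends. A small ball about $u=0$ will do. By the implicit function theorem, (3) has a unique small solution $y(x;\epsilon,u)$ for small $\epsilon$. It depends smoothly on $(\epsilon,u)$ and vanishes at $\epsilon=0$. Throughout, smooth means of class $C^\infty$.

**Definition 1.** A *process with $k$ stages*, of dimensions $N_1,\ldots,N_k$, consists of equations

$$z_i'=A_iz_i+B_i,\qquad z_i(x)\in\mathbb R^{N_i}\qquad(i=1,\ldots,k),\tag{4}$$

an output $\hat y(x)=\Psi$, and a vector of constants $c(\epsilon,u)\in\mathbb R^L$, with the following properties.

(a) $A_i$ and $B_i$ are smooth functions, on open sets, of

$$\epsilon,\ c,\ x,\ u(x),\ldots,u^{(\nu)}(x),\ z_1(x),\ldots,z_{i-1}(x).$$

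The function $\Psi$ is of the same kind and may depend on all of $z_1(x),\ldots,z_k(x)$.

(b) The initial values $z_i(0)$ are among the components of $c$.

(c) On a neighborhood of $\{0\}\times\mathcal U$, the function $c$ has derivatives of all orders in $\epsilon$, and it and these derivatives are continuous in $(\epsilon,u)$. For such $(\epsilon,u)$ the arguments in (a) remain in the respective domains.

**Definition 2.** The process has *order at least $q$*, where $q$ is a positive integer, if for each $u\in\mathcal U$

$$\max_x|\hat y(x)-y(x;\epsilon,u)|=O(\epsilon^q)\qquad(\epsilon\to0).$$

Suppose that the final error of a process is bounded by a constant times the $q$th power of the initial error or residual, locally uniformly in the data. Then it has order at least $q$ in this sense.

Newton's method is the process with $z_i=(y^{(i)},y^{(i)\prime})$, where $y^{(0)}=0$ and

$$y^{(i)\prime\prime}=V_y(x,y^{(i-1)})+V_{yy}(x,y^{(i-1)})(y^{(i)}-y^{(i-1)}).$$

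The two-point conditions determine the initial values, and hence $c$. By quadratic convergence its order is at least $2^k$.

A gradient step of [1] and a step of the simplified Newton method are also stages of dimension $2n$. So is a Newton step for any equivalent equation $G(x,y,y',y'')=0$, with $G_{y''}$ invertible, that is formed from the data by a smooth pointwise rule.

Evaluations of $f$ and its derivatives along computed arcs are covered by (a). Derivatives of the $z_i$ can be eliminated by (4), after increasing $\nu$. Step lengths and inner products may be included in $c$, provided that (c) holds on some open set of data. Several linear problems, independent or linearly coupled, may be counted as one larger stage. The definition excludes a mesh that is refined as $\epsilon\to0$, and evaluation of an arc at a variable abscissa other than $x$.

In sections 4 to 8 we fix a process of order at least $q$.

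## 3. Preliminaries

Let $\mathcal O=\mathbb R[[\epsilon]]$ be the ring of formal power series and $K$ its field of fractions. A bar denotes reduction modulo $\epsilon$.

**Definition 3.** A submodule $G$ of an $\mathcal O$-module $F$ has *codimension at most $S$* if $F/G$ is generated by $S$ elements.

The ring $\mathcal O$ is a principal ideal domain. Hence submodules of $\mathcal O^S$ are free, and a submodule of a module with $S$ generators needs at most $S$ generators. We shall use the following consequences.

1. The kernel of a linear map into $\mathcal O^S$ has codimension at most $S$.
2. Bounds on codimension add along a chain of submodules.
3. Such bounds are preserved by intersection with a submodule and by surjective linear maps.

For a real vector space on which $\epsilon$ acts as zero, codimension has its usual meaning.

The bracket of vector fields is $[X,Y]=DY\cdot X-DX\cdot Y$. The Hamiltonian field of a function $\Phi(y,p)$ is $(\Phi_p,-\Phi_y)$. Let $H$ be the Lie algebra of Hamiltonian fields of polynomials in $2n$ variables with coefficients in $\mathcal O$. Let $H^d$ consist of the fields whose Hamiltonians are homogeneous of degree $d$. Thus $H^1=\mathcal O^{2n}$ consists of the constant fields, and for $t\in H^1$ the bracket $[t,Y]$ is the directional derivative $\partial_tY$. Put

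$$\mathfrak g=\epsilon H^1\oplus H^2\oplus H^3\oplus\cdots=\{Y\in H:\ Y(0)\equiv0 \bmod\epsilon\}.$$

We need one classical fact [12]. The real quadratic Hamiltonians form the symplectic Lie algebra, and this algebra acts irreducibly on the real homogeneous polynomials of each degree.

## 4. Elimination of the Constants

The constants carry information about the whole interval, so a process is not an initial value problem with fixed initial data. We show that it may nevertheless be differentiated as though it were.

Append the exact slope $y'(0;\epsilon,u)$ to $c$. Choose a polynomial $u^0\in\mathcal U$ and write $u=u^0+g$. Introduce coordinates

$$(\epsilon,c,x,g_0,\ldots,g_\nu,y,p,z_1,\ldots,z_k),$$

where $g_j$ stands for $g^{(j)}$. In $V$, $A_i$, $B_i$, and $\Psi$, replace $u^{(j)}(x)$ by $(u^0)^{(j)}(x)+g_j$. Define

$$X_0=\partial_x+\sum_{j<\nu}g_{j+1}\cdot\partial_{g_j}+p\cdot\partial_y+V_y\cdot\partial_p+\sum_i(A_iz_i+B_i)\cdot\partial_{z_i},$$

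$$X_\mu=X_0+\partial/\partial g_{\nu,\mu}\qquad(\mu=1,\ldots,M).$$

The flow of $X_\mu$ describes (3) and (4) together on an interval where $g^{(\nu+1)}$ is the $\mu$th unit vector. The flow of $X_0$ describes them where $g^{(\nu+1)}=0$.

Let $P(\epsilon,c)$ be the point at which $x$, the $g_j$, and $y$ vanish, and at which $p$ and the $z_i$ have the initial values recorded in $c$. Put $P_\epsilon=P(\epsilon,c(\epsilon,u^0))$ and $E=\Psi-y$.

**Lemma 1.** *For every nonempty sequence $\mu_1,\ldots,\mu_\ell$ in $\{0,\ldots,M\}$,*

$$(X_{\mu_1}\cdots X_{\mu_\ell}E)(P_\epsilon)=O(\epsilon^q).\tag{5}$$

For small $s\in\mathbb R^\ell$, let $\Theta_s$ be the map obtained by following $X_{\mu_1}$ for time $s_1$, then $X_{\mu_2}$ for time $s_2$, and so on. The left side of (5) is the mixed derivative $\partial_{s_1}\cdots\partial_{s_\ell}E(\Theta_sP_\epsilon)$ at $s=0$.

Identify $\gamma\in\mathbb R^{Lq}$ with a polynomial $\gamma(\epsilon)$ of degree less than $q$ with values in $\mathbb R^L$. Let $\gamma^0$ be the Taylor polynomial of $c(\epsilon,u^0)$. Take $R=Lq+1$ blocks of times, $t=(t^1,\ldots,t^R)\in\mathbb R^{\ell R}$. Let $G_j(\gamma,t)$ be the list of Taylor coefficients in $\epsilon$, of degrees less than $q$, of

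$$E\big(\Theta_{t^j}\circ\cdots\circ\Theta_{t^1}P(\epsilon,\gamma(\epsilon))\big).$$

Each $G_j$ is smooth near $(\gamma^0,0)$ and is independent of $t^{j+1},\ldots,t^R$.

Suppose that all entries of $t$ are small and positive. Let $g$ vanish at $0$ together with its first $\nu$ derivatives. Let $g^{(\nu+1)}$ be the step function prescribed by the $R$ blocks, continued by zero. Then $u^t=u^0+g$ tends to $u^0$ in $C^\nu$ as $t\to0$. The Taylor polynomial $\gamma^t$ of $c(\epsilon,u^t)$ therefore tends to $\gamma^0$. Definition 2, applied at the end of each block, gives

$$G_j(\gamma^t,t)=0\qquad(j=1,\ldots,R).$$

Call a common zero of the $G_j$ *ordinary* if, for every $j$, some partial derivative of $G_j$ in the variables $t^j$ alone, of some order, is nonzero there. At an ordinary zero, choose for each $j$ a nonzero derivative of least order of a component of $G_j$, and omit one of its differentiations. This gives a scalar function $\Gamma_j$ that vanishes at the point, has nonzero gradient in $t^j$, and does not depend on later blocks. The gradients of $\Gamma_1,\ldots,\Gamma_R$ are thus independent.

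There are only countably many choices of the $\Gamma_j$. The ordinary zeros consequently lie on countably many manifolds of dimension $Lq+\ell R-R=\ell R-1$. Their projection to the space of $t$ has measure zero.

Hence there is a sequence of positive $t\to0$ for which $(\gamma^t,t)$ is not ordinary. Along a subsequence, all derivatives of one fixed $G_j$ in the variables $t^j$ vanish at $(\gamma^t,t)$. By continuity they vanish at $(\gamma^0,0)$. The mixed derivative in the $\ell$ entries of $t^j$ gives (5), and the lemma is proved.

## 5. The Lie Algebras of a Process

Every field in the real Lie algebra generated by $X_0,\ldots,X_M$ has the following form, since the form is preserved by brackets.

- Its $\epsilon$ and $c$ components are zero, and its $x$ and $g$ components depend only on $g$.
- Its $(y,p)$ component is a polynomial Hamiltonian field with coefficients depending on $(\epsilon,x,g)$.
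- Its $z_i$ component is affine in $z_i$, with coefficients depending on $(\epsilon,c,x,g,z_1,\ldots,z_{i-1})$.

Let $\mathfrak v$ be the ideal of fields whose $x$ and $g$ components vanish identically, and put $F_0=\mathcal O\otimes_{\mathbb R}\mathfrak v$.

In a field of $\mathfrak v$, set $x=0$, $g=0$, and $c=c(\epsilon,u^0)$. Move the origin of $(y,p,z)$ to $P_\epsilon$, and take formal Taylor series in $\epsilon$ and the new coordinates. These operations respect brackets, because fields of $\mathfrak v$ do not differentiate with respect to $\epsilon,c,x,g$. Extend them linearly over $\mathcal O$. The $(y,p)$ component then gives a homomorphism

$$\pi:F_0\to H,$$

and the $z$ components give a formal vector field in the shifted variables $\zeta_1,\ldots,\zeta_k$.

Let $F_i$ consist of the elements whose first $i$ components $\zeta_1,\ldots,\zeta_i$ vanish at $\zeta=0$. An element $\xi\in F_{i-1}$ is tangent to the subspace $\zeta_1=\cdots=\zeta_{i-1}=0$. On that subspace its $i$th component is an affine field

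$$\tau_i(\xi)+\lambda_i(\xi)\zeta_i,$$

where $\tau_i(\xi)\in\mathcal O^{N_i}$ and $\lambda_i(\xi)$ is a square matrix over $\mathcal O$. Restriction of tangent fields respects brackets. Thus the $F_i$ are subalgebras, $F_i=\ker\tau_i$, and for $\xi,\eta\in F_{i-1}$

$$\begin{aligned}\tau_i[\xi,\eta]&=\lambda_i(\eta)\tau_i(\xi)-\lambda_i(\xi)\tau_i(\eta),\\ \lambda_i[\xi,\eta]&=\lambda_i(\eta)\lambda_i(\xi)-\lambda_i(\xi)\lambda_i(\eta).\end{aligned}\tag{6}$$

In particular, $F_i$ has codimension at most $N_i$ in $F_{i-1}$. Its elements may be regarded as variations of the data that the first $i$ stages do not detect.

**Lemma 2.** *If $\xi\in F_k$, the $y$ component of $\pi(\xi)(0)$ is divisible by $\epsilon^q$.*

As a differential operator, $\xi$ is an $\mathcal O$-linear combination of the products in (5). Hence $(\xi E)(P_\epsilon)\equiv0 \bmod\epsilon^q$. All components of $\xi$ along the arguments of $\Psi$ vanish at $P_\epsilon$. Only the derivative of the term $-y$ in $E$ remains, which proves the lemma.

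**Lemma 3.** *The image $\pi(F_0)$ contains $\mathfrak g$.*

The origin of $(y,p)$ was moved by a multiple of $\epsilon$, and such a move leaves $\mathfrak g$ unchanged. We may therefore compute in the original variables. We may also disregard the $z$ components, on which the others do not depend.

Bracketing $X_\mu-X_0$ with $X_0$ a total of $\nu+1$ times gives an element of $\mathfrak v$ with Hamiltonian $\pm h_\mu$. One more bracket gives $\pm p\cdot\nabla h_\mu$. From the linear monomials we obtain $\epsilon y_j$ and $\epsilon p_j$, and hence all of $\epsilon H^1$.

If $h_\mu=\frac12y\cdot Qy$ with $Q$ symmetric, a further bracket gives

$$\pm\,(p\cdot Qp+V_y\cdot Qy).$$

At $x=0$, $g=0$, the last term is a polynomial in $y$ of degree at most three, with no constant term and with linear part divisible by $\epsilon$. It is therefore an $\mathcal O$-linear combination of the $h_\mu$. Thus all the Hamiltonians $p_jp_l$ occur, as well as all $y_jy_l$. Together they generate $H^2$.

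Since $y_1^3$ occurs, irreducibility gives $H^3$. The Poisson bracket of $y_1^2p_1$ with $y_1^d$ is a nonzero multiple of $y_1^{d+1}$. Induction and irreducibility give every higher $H^d$, and the lemma follows.

## 6. A Doubling Lemma

Put

$$m=\lceil 3n/2\rceil,\qquad d=2n-m+1.$$

Then $n<m\le2n$ and $1\le d\le m$.

**Lemma 4.** *Let $t_1,\ldots,t_m$ be independent vectors in $\mathbb R^{2n}$, and let $s_1,\ldots,s_d$ be another independent set. The real cubic forms $\Phi$ satisfying*

$$\partial_{s_h}\partial_{t_j}\partial_{t_l}\Phi=0\qquad\text{for all }h,j,l\tag{7}$$

*form a subspace of codimension greater than $\frac38n^2(n+3)$.*

The conditions depend only on the two spans. Let their intersection have dimension $e$. Choose a basis of $\mathbb R^{2n}$ that contains a basis of each span. Then (7) requires certain coefficients of $\Phi$ to vanish, and their number is

$$\sum_{h=0}^{e-1}\binom{m-h+1}{2}+(d-e)\binom{m+1}{2}\ \ge\ \sum_{h=0}^{d-1}\binom{m-h+1}{2}=\binom{m+2}{3}-\binom{m-d+2}{3}.$$

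The last expression equals $(19n^3+54n^2+32n)/48$ for even $n$, and $(19n^3+57n^2+53n+15)/48$ for odd $n$. Both exceed $(18n^3+54n^2)/48$, as required.

**Definition 4.** $F_i$ has *translations of order $\alpha$* if it contains $a_1,\ldots,a_m$ with $\pi(a_j)=\epsilon^\alpha t_j$, where $t_j\in H^1$ and $\bar t_1,\ldots,\bar t_m$ are linearly independent.

**Lemma 5.** *Let $0\le r<i\le k$. Suppose that $\pi(F_r)\supset\epsilon^\beta H^3$, that $F_{i-1}$ has translations of order $\alpha$, and that*

$$N_{r+1}+\cdots+N_{i-1}+(2n+2)N_i\le\tfrac38n^2(n+3).\tag{8}$$

*Then $F_i$ has translations of order $2\alpha+\beta$.*

Write $\tau,\lambda$ for $\tau_i,\lambda_i$. Let

$$\Xi=\{\xi\in F_{i-1}:\ \pi(\xi)\in\epsilon^{2\alpha+\beta}H^1\},$$

and let $\sigma(\xi)\in\mathbb R^{2n}$ be the reduction of $\epsilon^{-2\alpha-\beta}\pi(\xi)$. If the lemma is false, $\sigma(\Xi\cap F_i)$ has dimension less than $m$. There are then $d$ independent real linear forms $\varphi_1,\ldots,\varphi_d$ that vanish on it.

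The map $\varphi_h\sigma:\Xi\to\mathcal O/\epsilon\mathcal O$ is $\mathcal O$-linear and vanishes on $\Xi\cap\ker\tau$. It therefore factors through $\tau(\Xi)$. That module is free, so the induced map lifts to a linear map $\tau(\Xi)\to\mathcal O$. Extend the lift to a $K$-linear form $\psi_h$ on $K^{N_i}$. We then have

$$\psi_h\tau(\xi)\in\mathcal O,\qquad \psi_h\tau(\xi)\equiv\varphi_h\sigma(\xi)\bmod\epsilon\qquad(\xi\in\Xi).\tag{9}$$

Let $a_j\in F_{i-1}$ and $t_j$ be as in definition 4. Let $\mathcal B$ be the module of all $b\in F_r$ with $\pi(b)\in\epsilon^\beta H^3$. Denote by $\Phi_b$ the real cubic form whose Hamiltonian field is the reduction of $\epsilon^{-\beta}\pi(b)$. By hypothesis, $b\mapsto\Phi_b$ maps $\mathcal B$ onto the space of all real cubic forms.

Let $\mathcal B'$ consist of the $b\in\mathcal B\cap F_{i-1}$ for which

$$\tau(b)=0,\qquad\lambda(b)\tau(a_j)=0\quad(j\le m),\qquad\psi_h\lambda(b)=0\quad(h\le d).\tag{10}$$

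These are $(1+m+d)N_i=(2n+2)N_i$ linear conditions. After the denominators of the $\psi_h$ are cleared, they take values in $\mathcal O$. The codimension of $\mathcal B'$ in $\mathcal B$ is therefore at most the left side of (8). Consequently the forms $\Phi_b$, $b\in\mathcal B'$, fill a subspace of codimension at most $\frac38n^2(n+3)$.

Take $b\in\mathcal B'$ and put $\xi=[a_j,[a_l,b]]$. Then $\xi\in\Xi$, and $\sigma(\xi)$ is the Hamiltonian field of the linear function $\partial_{\bar t_j}\partial_{\bar t_l}\Phi_b$. By (6),

$$\begin{aligned}\tau(\xi)={}&\lambda(b)\lambda(a_l)\tau(a_j)-\lambda(a_l)\lambda(b)\tau(a_j)\\&-\lambda(a_j)\lambda(b)\tau(a_l)+\lambda(a_j)\lambda(a_l)\tau(b).\end{aligned}$$

By (10), the last three terms vanish and $\psi_h$ annihilates the first. Thus (9) gives $\varphi_h\sigma(\xi)=0$.

Applying $\varphi_h$ to a Hamiltonian field amounts to differentiating its Hamiltonian along a fixed vector $s_h$. The $s_h$ are independent because the $\varphi_h$ are. Hence every $\Phi_b$ with $b\in\mathcal B'$ satisfies (7) for the vectors $s_h$ and $\bar t_j$. This contradicts lemma 4 and proves lemma 5.

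## 7. Optimality of Newton's Method

**Theorem 1.** *Let a process have $k$ stages, each of dimension at most $N$, and suppose that*

$$(2n+k+1)N\le\tfrac38n^2(n+3).$$

*Then its order is at most $2^k$. Moreover, for all $u$ in an open dense subset of $\mathcal U$, its error is not $o(\epsilon^{2^k})$.*

By lemma 3, $\pi(F_0)\supset H^3$ and $F_0$ has translations of order $1$. Condition (8) holds with $r=0$ for every $i\le k$. Applying lemma 5 repeatedly with $\beta=0$, we find that $F_k$ has translations of order $2^k$. Since $m>n$, at least one of the $m$ independent vectors $\bar t_j$ has a nonzero $y$ component. Lemma 2 gives $q\le2^k$.

For the last assertion, note that the error and its derivatives in $\epsilon$ are continuous in $(x,\epsilon,u)$. The error is $o(\epsilon^{2^k})$ exactly when its Taylor coefficients through degree $2^k$ vanish for all $x$, and it is then $O(\epsilon^{2^k+1})$. The set of such $u$ is closed in $\mathcal U$. If it had interior points, the process restricted to its interior would have order at least $2^k+1$. This has just been excluded, so the theorem is proved.

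**Corollary 1.** *If $n\ge8+3\sqrt k$, the highest order of a process with $k$ stages of dimension $2n$ is exactly $2^k$. It is attained by Newton's method.*

For $N=2n$, condition (2) reads

$$16k\le3n^2-23n-16.\tag{11}$$

With $n=8+s$ the right side is $3s^2+25s-8$, which exceeds $16k$ when $s\ge3\sqrt k$. This proves the corollary. Condition (11) itself covers $k\le8$ for $n=12$, and $k\le24$ for $n=16$.

For a single stage no restriction on $n$ is needed.

**Theorem 2.** *For every $n\ge1$, a process with one stage of dimension $N$ and order at least three satisfies*

$$N(N+1)\ge\binom{2n+3}{3}-1.\tag{12}$$

*In particular, one stage of dimension $2n$ gives order at most two.*

Let $G$ be the common kernel of $\tau_1$ and $\lambda_1$. By (6) it is an ideal of $F_0$. It lies in $F_1$ and has codimension at most $N(N+1)$. By lemma 3, $\pi(G)$ is stable under brackets with $\mathfrak g$, and $\mathfrak g\cap\pi(G)$ has codimension at most $N(N+1)$ in $\mathfrak g$.

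Let $Y\in\pi(G)$. By lemma 2, the $y$ component of $Y(0)$ is divisible by $\epsilon^3$. Applying this to $[Y,p\cdot\partial_y]$ gives the same for the $p$ component. Bracketing once and twice with $\epsilon H^1$, we now obtain

$$Y(0)\equiv0\bmod\epsilon^3,\qquad DY(0)\equiv0\bmod\epsilon^2,\qquad D^2Y(0)\equiv0\bmod\epsilon.$$

Consider the map that sends $Y\in\mathfrak g$ to the reduction of $(\epsilon^{-1}Y(0),DY(0),D^2Y(0))$. It vanishes on $\mathfrak g\cap\pi(G)$. Its image has the dimension of the space of real polynomials in $2n$ variables of degree at most three without constant term. This proves (12).

For $N=2n$ the right side of (12) is $(N^3+6N^2+11N)/6$, which exceeds $N^2+N$. The theorem follows.

Thus no smooth pointwise rule for rewriting the Euler equations makes a Newton step cubically accurate on an open set of the problems (3), even if the step is followed by a nonlinear pointwise correction. Special equations may of course behave better.

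## 8. Processes with Arbitrarily Many Stages

When $n$ is fixed and $k$ is large, the stages may exhaust the cubic forms used in lemma 5. The next lemma recovers them from polynomials of higher degree.

**Lemma 6.** *Let $G\subset F$ be submodules of $F_0$, with $G$ of codimension at most $S$ in $F$ and $\pi(F)\supset\epsilon^\beta H$. Suppose that $a\in F_0$ satisfies $[a,G]\subset G$ and $\pi(a)=\epsilon^\alpha t$, where $t\in H^1$ and $\bar t\ne0$. Then*

$$\pi(G)\supset\epsilon^{\beta+S\alpha}H.$$

The module $W=\{Y\in H:\epsilon^\beta Y\in\pi(G)\}$ has codimension at most $S$ in $H$. Put

$$W_j=W+\partial_tW+\cdots+\partial_t^{\,j}W.$$

Repeated brackets with $a$ show that $\epsilon^{\beta+S\alpha}W_S\subset\pi(G)$. It remains to prove that $W_S=H$.

The images $\bar W_j$ in $\bar H$ increase with $j$, and the first has codimension at most $S$. Hence $\bar W_j=\bar W_{j+1}$ for some $j\le S$. This subspace is invariant under $\partial_{\bar t}$. It therefore contains $\chi(\partial_{\bar t})\bar H$, where $\chi$ is the characteristic polynomial of $\partial_{\bar t}$ on the finite-dimensional quotient.

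The operator $\partial_{\bar t}$ maps $\bar H$ onto itself, and each element of $\bar H$ is annihilated by some power of it. Every nonzero polynomial in this operator is consequently surjective. Thus $H=W_S+\epsilon H$. Since $H/W_S$ is finitely generated, Nakayama's lemma gives $W_S=H$, as required.

**Theorem 3.** *For all $n$ and $k$, a process with stages of dimensions $N_1,\ldots,N_k$ has order at most*

$$\prod_{i=1}^k(N_i^2+N_i+1).\tag{13}$$

*If all $N_i\le N$, and a positive integer $\kappa$ satisfies $(2n+\kappa+1)N\le\frac38n^2(n+3)$, then the order is also at most*

$$\big(2^{\kappa+1}\kappa N\big)^{\lceil k/\kappa\rceil}.\tag{14}$$

By lemma 3, $\pi(F_0)\supset\epsilon H$. By lemma 2, an inclusion $\pi(F_k)\supset\epsilon^\beta H$ implies $q\le\beta$. It is therefore enough to follow the growth of $\beta$.

Suppose that $\pi(F_{i-1})\supset\epsilon^\beta H$. The common kernel $G$ of $\tau_i$ and $\lambda_i$ is an ideal of $F_{i-1}$. It lies in $F_i$ and has codimension at most $S=N_i^2+N_i$ in $F_{i-1}$. Choose $a\in F_{i-1}$ with $\pi(a)=\epsilon^\beta\partial_{y_1}$. Lemma 6 gives $\pi(F_i)\supset\epsilon^{(S+1)\beta}H$, which proves (13).

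For (14), add unused stages so that $\kappa$ divides $k$. Suppose that $\pi(F_r)\supset\epsilon^\beta H$. Then $F_r$ has translations of order $\beta$. After $\kappa$ applications of lemma 5, $F_{r+\kappa}$ has translations of order

$$\alpha=(2^{\kappa+1}-1)\beta.$$

Apply lemma 6 with $F=F_r$, $G=F_{r+\kappa}$, and $S=\kappa N$, taking for $a$ one of these translations. Since $\beta+S\alpha\le2^{\kappa+1}S\beta$, each group of $\kappa$ stages multiplies $\beta$ by at most $2^{\kappa+1}\kappa N$. This proves the theorem.

**Corollary 2.** *Let $n\ge9$ and $\kappa=\lfloor(3n^2-23n-16)/16\rfloor$. Let $q_k$ be the highest order of a process with $k$ stages of dimension $2n$. Then*

$$2\le\limsup_{k\to\infty}q_k^{1/k}\le2(4n\kappa)^{1/\kappa}=2+O(n^{-2}\log n).$$

The first inequality comes from Newton's method, and the second from (11) and (14).

## 9. An Example with Larger Linear Systems

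For fixed $k$, theorem 1 allows dimensions up to $(\frac3{16}+o(1))n^2$. We show that this range is the best possible apart from the constant factor. The construction of order three applies Carleman's embedding [13] to Chebyshev's method; for the use of that embedding in control theory see Brockett [14]. An integration by parts then gives order four without introducing a tensor of rank three.

**Theorem 4.** *For all $n$ and $k$, there is a process with $k$ stages of dimension $2n^2+5n$ and order at least $3^k$. There is also one with $k$ stages of dimension $6n^2+7n$ and order at least $4^k$.*

Write the Euler equations as $w'=G(x,w)$ with $w=(y,p)$. Let $w_0$ satisfy the boundary conditions and lie within $e$ of the solution in the $C^1$ norm. Put $r=G(x,w_0)-w_0'$, so that $r=O(e)$. The exact correction $\Delta$ satisfies

$$\Delta'=r+A\Delta+G_2(\Delta,\Delta)+G_3(\Delta,\Delta,\Delta)+O(e^4),\tag{15}$$

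where $A$ and the symmetric multilinear maps $G_2,G_3$ are the Taylor coefficients of $G$ along $w_0$.

Introduce vectors $z,\delta,s$ with $2n$ components, a symmetric matrix $Z$, and a square matrix $U$. Let them satisfy

$$\begin{aligned}z'&=Az+r,\\ Z'&=AZ+ZA^{\mathsf T}+rz^{\mathsf T}+zr^{\mathsf T},\\ \delta'&=A\delta+G_2(Z),\\ U'&=AU-UA+2G_2(\delta,\cdot)+G_3(Z,\cdot),\\ s'&=As-Ur.\end{aligned}\tag{16}$$

Here $Z$ is contracted with two arguments of $G_2$ or $G_3$. Since $r,A,G_2,G_3$ are known, (16) is a single linear system. Its dimension is $6n^2+7n$, and its first three equations form a system of dimension $2n^2+5n$.

Take $Z(0)=z(0)z(0)^{\mathsf T}$ and $U(0)=0$. Require the $y$ components of $z$, $\delta$, and $\theta=Uz+s$ to vanish at both ends. For small $\epsilon$ and $e$ the end points are not conjugate, so these conditions determine the unknowns in succession. Uniqueness gives $Z=zz^{\mathsf T}$, and differentiation gives

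$$\theta'=A\theta+2G_2(\delta,z)+G_3(z,z,z).$$

Under the homogeneous boundary conditions, $d/dx-A$ has a uniformly bounded inverse from $C^0$ to $C^1$. Comparison with (15) therefore yields, successively and in the $C^1$ norm,

$$\Delta-z=O(e^2),\qquad\Delta-z-\delta=O(e^3),\qquad\Delta-z-\delta-\theta=O(e^4).$$

Thus $w_0+z+\delta$ has error $O(e^3)$, and $w_0+z+\delta+Uz+s$ has error $O(e^4)$.

Start from $w_0=0$ and repeat either step $k$ times. By (16), each estimate and its derivative are smooth functions of the data and of the unknowns already computed. The initial values depend smoothly on $(\epsilon,u)$. Both constructions are therefore processes in the sense of definition 1, and the theorem is proved.
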